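\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{assumption}{Assumption}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\ii}{\mathrm i}

\begin{document}
\begin{frontmatter}

\title{Relative degree two is the exact limit of smooth tuning-free distributed optimization for heterogeneous linear multi-agent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines which linear agents can reach optimal output consensus exponentially when gradients are measured only at the actual outputs and neither the curvature of the costs nor the network is known. The controllers are differentiable with bounded gains, and may be nonlinear, time-varying and sampled. For controllable agents, the problem is solvable if and only if no agent has a zero at the origin and every agent has relative degree at most two, in the sense that
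$\rank\left[\begin{smallmatrix}CB&0\\ CAB&CB\end{smallmatrix}\right]=q+\rank CB$ for $q$ outputs. Minimum phase is not needed, and a linear periodic controller works with any communication period. Furthermore, the attainable rates are characterized. For nondecreasing $\varphi$, a rate of order $\varphi(\lambda_2)$ in the algebraic connectivity $\lambda_2$ is attainable in this class if and only if $\int_0^1\varphi(\lambda)\lambda^{-3/2}d\lambda<\infty$. Two examples illustrate the conditions.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{int}

Distributed optimization asks a network of agents to minimize a sum of private costs while communicating only with neighbors. It arises in estimation, power systems and learning, and many algorithms are available \citep{nedic,yang}.

When the decision variables are outputs of physical systems, there are two situations. If the costs are known analytically, the agents can run a virtual optimizer and track it \citep{tang}. If gradients can be measured only at the actual outputs, the agent dynamics lie inside the optimization loop. For general plants the gains are then certified using bounds on the curvature of the costs \citep{nelson,colombino}. Some agents need no such tuning. This was shown for single integrators on undirected graphs by \citet{kia}, and for heterogeneous linear agents under a rank condition by \citet{li2020}. \citet{li2021} weakened that condition to $\rank(C_iB_i)=q$ and proved exponential convergence of the outputs under a proportional-integral (PI) law. Their condition excludes the double integrator, and their law need not keep the states bounded (Example~\ref{ex1}). It is left open which agents admit an untuned, exponentially convergent controller at all.

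Tuning also returns when communication is sampled or speed is wanted. The communication period in \citet{li2021} depends on the costs and the graph, and the optimal algorithms of \citet{scaman} use the spectral gap. The parameter-free methods of \citet{kuruzov} and \citet{chen} use nonsmooth step-size rules and involve no agent dynamics.

The closest negative results concern narrower classes of controllers. For a scalar linear time-invariant loop, the root locus shows that an infinite gain margin rules out both right half-plane zeros and relative degree above two. Periodic control can remove the constraints due to finite zeros \citep{kpt}. \citet{wu} connected gain margins with optimization and showed that, in discrete time, linear periodic control cannot remove the constraint due to strict causality. Lower bounds are also known for prescheduled iterations \citep{arjevani} and for time-invariant flows \citep{muehlebach}. These results do not decide what time-varying or nonlinear feedback can do for multivariable continuous-time agents.

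This paper settles the question for differentiable controllers with bounded gains. The contributions are the following.
\begin{itemize}
\item[1)] A necessary and sufficient rank condition is found (Theorem~\ref{main}). Of the two root-locus obstructions, right half-plane zeros can always be overcome, while relative degree three never can, even by a centralized nonlinear time-varying controller in this class. Whenever the problem is solvable, a linear periodic controller solves it with an arbitrary communication period, and the whole state converges.
\item[2)] The attainable dependence of the rate on the algebraic connectivity $\lambda_2$ is determined (Theorem~\ref{rates}). Time-invariant controllers cannot beat the order $\lambda_2$ obtained by \citet{li2021}. Scheduling one scalar gain gives $\sqrt{\lambda_2}/\log^{1+\epsilon}(1/\lambda_2)$ as $\lambda_2\to0$, for any $\epsilon>0$, and $\epsilon=0$ is impossible.
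\end{itemize}

Section~\ref{pre} collects preliminaries, and Section~\ref{pro} formulates the problem. Section~\ref{mai} contains the construction, the impossibility proof and the rate theorem. Examples follow in Section~\ref{exa}, and Section~\ref{res} concludes.

\section{Preliminaries}\label{pre}

\subsection{Notations}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The symbol $\col$ denotes stacking, $\otimes$ the Kronecker product, $\mathbf 1$ the all-one vector and $A^+$ the pseudoinverse. Let $\mathbb N=\{1,2,\dots\}$ and $\ii=\sqrt{-1}$. The letters $K$ and $M$ denote positive constants that may change from line to line.

\subsection{Graph Theory}
A network of $N\ge2$ agents is described by symmetric weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$ has neighbors $\mathcal N_i=\{j:a_{ij}>0\}$ and degree $d_i=\sum_ja_{ij}$. If the graph is connected, its Laplacian $L=\operatorname{diag}(d_i)-[a_{ij}]$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2\max_id_i$.

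\begin{lemma}[\citealp{alon}, Theorem 1.1]\label{cubic}
Every point of $[2\sqrt2,3]$ is a limit of second largest adjacency eigenvalues of $3$-regular graphs. Hence the values $\lambda_2$ of connected $3$-regular graphs with all weights $1/3$ are dense in $(0,\Lambda)$, where $\Lambda=1-2\sqrt2/3$.
\end{lemma}

\subsection{Potential Theory}
Let $\omega_D^\zeta$ be the harmonic measure of a domain $D$ seen from $\zeta\in D$ \citep{ransford}. For the upper half-plane it is $\omega^\zeta(dx)=\Im\zeta\,dx/(\pi|x-\zeta|^2)$. Let $D_R$ be the upper half-disc of radius $R$ centered at $0$. Two standard estimates hold for $|\zeta|\le R/2$, with $K$ absolute.
\begin{itemize}
\item[(H1)] On the arc of $D_R$, the angular density of $\omega^\zeta_{D_R}$ is at most $K|\zeta|/R$, because it is the difference of the Poisson kernels of the disc at $\zeta$ and $\bar\zeta$. By squaring, the arc of a quarter-disc has harmonic measure at most $K|\zeta|^2/R^2$.
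\item[(H2)] On $(-R,R)$, the measure $\omega^\zeta-\omega^\zeta_{D_R}$ is nonnegative and has mass at most $K|\zeta|/R$, by the maximum principle.
\end{itemize}

Let $\mathcal P(\CC^d)$ consist of the Borel functions $h:\CC^d\to[-\infty,\infty)$ that are bounded above on bounded sets and satisfy
\begin{equation}\label{poisson}
h(\Phi(\zeta))\le\int_{\partial D}h\circ\Phi\;d\omega^\zeta_D
\end{equation}
for all polynomial maps $\Phi:\CC\to\CC^d$, all half-discs and quarter-discs $D$, and all $\zeta\in D$. By subharmonicity, $\log|E|\in\mathcal P$ for every entire function $E$. The class is preserved by positive multiples, polynomial substitutions and addition of the real part of a polynomial. By Fatou's lemma, it contains the $\limsup$ of any sequence in it that is uniformly bounded above on bounded sets.

The next lemma restates classical Phragm\'en--Lindel\"of principles for this class.

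\begin{lemma}\label{pl}
Let $h\in\mathcal P(\CC)$ satisfy $h(\zeta)\le K(1+|\zeta|)$.
\begin{itemize}
\item[(a)] Suppose that $h\le h_0$ almost everywhere on $\R$, and $h(\pm\ii s)\le\beta s+O(1)$ as $s\to+\infty$, for constants $h_0,\beta\ge0$. Then $h(\zeta)\le h_0+\beta|\Im\zeta|$ for all $\zeta\notin\R$.
\item[(b)] Suppose that $h\le0$ almost everywhere on $\R$, that $h(\ii s_0)=0$ for some $s_0>0$, and that $\limsup_{R\in\mathbb N}h(Re^{\ii\theta})/R\le0$ for $0<\theta<\pi$. Then $h=0$ almost everywhere on $\R$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $h-\beta\Im\zeta$ is bounded above on $\R$ and on the positive imaginary axis. Apply \eqref{poisson} on quarter-discs in the two upper quadrants. By (H1) the arcs contribute at most $O(R\cdot R^{-2})$, so this function is bounded above in the upper half-plane. Applying \eqref{poisson} on $D_R$ and letting $R\to\infty$ bounds it by $h_0$. For the lower half-plane, replace $\zeta$ by $-\zeta$.

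(b) Otherwise $h\le-\epsilon<0$ on a bounded set $T\subset\R$ of positive measure. For large $R$, \eqref{poisson} and (H1) give
\[
0=h(\ii s_0)\le-\epsilon\,\omega^{\ii s_0}_{D_R}(T)+Ks_0\int_0^\pi\frac{\max\{h(Re^{\ii\theta}),0\}}{R}\,d\theta .
\]
The integral tends to zero by dominated convergence. By (H2), the first term tends to $-\epsilon\,\omega^{\ii s_0}(T)<0$, a contradiction. \qed
\end{proof}

\section{Problem Formulation}\label{pro}

Agent $i$ obeys
\begin{equation}\label{sys}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,
\end{equation}
with $x_i\in\R^{n_i}$, $u_i\in\R^{p_i}$ and $y_i\in\R^q$. The triples $(A_i,B_i,C_i)$ come from a fixed finite set $\mathcal M$ of models, and a network may contain any number of copies of each. All outputs are to converge to the minimizer $y^*$ of $\sum_if_i$, where $f_i:\R^q\to\R$ is private. Agent $i$ has access to $f_i$ only through the reading $\nabla f_i(y_i(t))$. Stacked vectors carry no index, $f(y)=\sum_if_i(y_i)$, and $\bar y=\mathbf 1\otimes y^*$.

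\begin{assumption}\label{a1}
The graph is undirected and connected, and $d_i\le1$ for all $i$.
\end{assumption}

\begin{assumption}\label{a2}
For some $0<m\le w$, every $f_i$ is $m$-strongly convex and has a $w$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{a3}
Every pair $(A_i,B_i)$ is controllable.
\end{assumption}

The degree bound is a normalization. It is obtained locally by using the weights $a_{ij}/\max\{1,d_i,d_j\}$.

A \emph{protocol} gives agent $i$ a finite-dimensional state $\xi_i$ with $\xi_i(0)=0$. The agent observes $o_i=(x_i,\xi_i,\nabla f_i(y_i))$, emits a message $s_i=\mathcal S_i(t,o_i)$, and runs
\begin{equation}\label{prot}
\begin{aligned}
u_i&=\mathcal U_i\big(t,o_i,(s_j)_{j\in\mathcal N_i}\big),\\
\dot\xi_i&=\mathcal F_i\big(t,o_i,(s_j)_{j\in\mathcal N_i}\big),&&t\ne0,\Delta,2\Delta,\dots,\\
\xi_i(t^+)&=\mathcal J_i\big(t,o_i,(s_j)_{j\in\mathcal N_i}\big),&&t=0,\Delta,2\Delta,\dots,
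\end{aligned}
\end{equation}
where $\Delta>0$. Controllers without jumps have $\mathcal J_i=\xi_i$. Communication is periodic if the messages enter only $\mathcal J_i$. The \emph{rest solution} is the solution with $x(0)=0$ and all gradient readings replaced by zero.

\begin{definition}\label{d1}
A protocol is \emph{tuning-free} if the maps of each agent are determined by its own model and the weights of its own edges, and treat neighbors of equal weight symmetrically. It is \emph{regular} if the following hold:
\begin{itemize}
\item the maps are continuously differentiable in the arguments other than $t$;
\item the maps and these derivatives are jointly continuous, apart from jumps at a locally finite set of times;
\item on each network the rest solution exists for all $t\ge0$, and the derivatives are bounded along it.
\end{itemize}
\end{definition}

\begin{definition}\label{d2}
A protocol is \emph{exponentially convergent} if, for every network and all $0<m\le w$, there are $M,\alpha>0$ with the following property. For all costs satisfying Assumption~\ref{a2} and all $x(0)$, there is $\bar x$ with $C_i\bar x_i=y^*$ for all $i$ and
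\begin{equation}\label{goal}
\|x(t)-\bar x\|\le Me^{-\alpha t}\big(\|x(0)\|+\|\nabla f(0)\|\big),\qquad t\ge0 .
\end{equation}
Let $\varphi:(0,1]\to(0,\infty)$ be nondecreasing. The protocol has \emph{profile} $\varphi$ if, for every $\lambda\in(0,1]$, one can take $\alpha=c_1(m,w)\varphi(\lambda)$ with $c_1>0$, and $M=M(m,w,\lambda)$, on all networks with $\lambda_2\ge\lambda$.
\end{definition}

\begin{remark}
Regular protocols include all linear ones with bounded piecewise continuous coefficients, and all continuously differentiable time-invariant ones with a bounded rest solution. Estimate \eqref{goal} expresses exponential stability: the error is proportional to the initial mismatch. The Lyapunov analysis of \citet{li2021} gives an estimate of this form for the outputs.
\end{remark}

Solvability will be decided by two conditions on a model $(A,B,C)$ with $n$ states:
\begin{align}
\rank\begin{bmatrix}A&B\\C&0\end{bmatrix}&=n+q,\tag{R1}\label{R1}\\
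\rank\begin{bmatrix}CB&0\\CAB&CB\end{bmatrix}&=q+\rank CB.\tag{R2}\label{R2}
\end{align}

\begin{lemma}\label{alg}
Under Assumption~\ref{a3}, conditions \eqref{R1} and \eqref{R2} are equivalent, respectively, to the solvability of
\begin{subequations}
\begin{align}
AP+BQ&=0,&CP&=I_q,\label{eq1}\\
CBK_2&=0,&CBK_1+CABK_2&=I_q.\label{eq2}
\end{align}
\end{subequations}
If \eqref{R2} fails, there are a unit vector $\bv\in\R^q$, a vector $\be\perp\bv$, a linear function $\psi$ of $x$ and a vector $\ell$ such that $y_a=\bv^\top y$ and $y_b=\be^\top y$ satisfy, for every input,
\begin{equation}\label{chain}
\dot y_a=y_b+\psi,\qquad\dot\psi=\ell^\top x .
\end{equation}
\end{lemma}

\begin{proof}
Controllability gives $\rank[A\ B]=n$, which yields the first equivalence. Let $\mathcal V=\im CB+CAB(\ker CB)$. Projecting the image of the matrix in \eqref{R2} onto its first block shows that its rank is $\rank CB+\dim\mathcal V$. Thus \eqref{R2} means $\mathcal V=\R^q$, which is \eqref{eq2}.

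If $\mathcal V\ne\R^q$, take a unit vector $\bv\perp\mathcal V$. Then $\bv^\top CB=0$. Also $\bv^\top CAB$ vanishes on $\ker CB$, so it equals $\be^\top CB$ for some $\be$. Subtracting a multiple of $\bv$ makes $\be\perp\bv$. The function $\psi=(\bv^\top CA-\be^\top C)x$ satisfies \eqref{chain}. \qed
\end{proof}

\begin{remark}
Condition \eqref{R1} excludes a zero at the origin. For a scalar agent, \eqref{R2} says that the relative degree is one or two. In general it does not require a vector relative degree to exist, and it is implied by the assumption $\rank CB=q$ of \citet{li2021}.
\end{remark}

\section{Main Results}\label{mai}

\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, a regular, tuning-free and exponentially convergent protocol exists if and only if every model in $\mathcal M$ satisfies \eqref{R1} and \eqref{R2}. In that case, for any $\Delta>0$, the protocol can be chosen linear and $\Delta$-periodic, with one broadcast of a vector in $\R^q$ per agent and period.
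\end{theorem}

Sufficiency is Theorem~\ref{suff} with $\gamma=1$, and necessity is Theorem~\ref{nec}.

\subsection{Periodic Communication with Any Period}

Assume \eqref{R1} and \eqref{R2}, and omit the agent index where possible. Give the agent a controller state $\mu\in\R^p$, put $\chi=\col(x,\mu)$, and define
\[
\hat A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad
\hat B=\begin{bmatrix}BK_2\\K_1\end{bmatrix},\quad
B_0=\begin{bmatrix}0\\I_p\end{bmatrix},\quad
S=\begin{bmatrix}P\\Q\end{bmatrix},\quad
\hat C=[C\ \ 0].
\]
Lemma~\ref{alg} gives
\begin{equation}\label{ident}
\hat C\hat B=0,\qquad\hat C\hat A\hat B=I_q,\qquad\hat AS=0,\qquad\hat CS=I_q .
\end{equation}
Let $\tau=\Delta/2$ and $z=y+\tau\hat C\hat A\chi$. The pair $(\hat A,B_0)$ is controllable by the Hautus test, so $\Gamma=\int_0^\tau e^{\hat As}B_0B_0^\top e^{\hat A^\top s}ds$ is invertible.

Round $k\ge0$ is the interval $[k\Delta,(k+1)\Delta]$. It uses a prescribed gain $\gamma_k\in(0,1]$ with $\gamma_{k+1}/\gamma_k\in\{\frac12,1,2\}$. Write $y^k=y(k\Delta)$ and $z^k=z(k\Delta)$. Each agent stores $r_i^k,\eta_i^k\in\R^q$, initially zero. A round has three parts.

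\emph{Reset phase.} On $[k\Delta,k\Delta+\tau)$, with $\chi^k=Sy^k+\hat B(z^k-y^k)/\tau$, apply
\begin{subequations}\label{ctrl}
\begin{equation}
u=\mu,\qquad\dot\mu=B_0^\top e^{\hat A^\top(k\Delta+\tau-t)}\Gamma^{-1}\big(\chi^k-e^{\hat A\tau}\chi(k\Delta)\big).
\end{equation}
This steers $\chi$ to $\chi^k$. By \eqref{ident}, it restores $(y,z)$ to $(y^k,z^k)$ and erases all other memory of the state.

\emph{Gradient phase.} On $[k\Delta+\tau,(k+1)\Delta)$, apply
\begin{equation}
u=\mu+K_2\hat u,\qquad\dot\mu=K_1\hat u,\qquad
\hat u=-\hat C\hat A^2\chi+\tau^{-2}\big(y-2z+r^k-v^k-\gamma_k\nabla f(y)\big),
\end{equation}
where $v_i^k=\eta_i^k+\frac14\sum_ja_{ij}(r_i^k-r_j^k)$ is a PI term.

\emph{Communication.} At time $(k+1)\Delta$, broadcast $r_i^{k+1}$ and update $\eta_i$, where
\begin{equation}
r_i^{k+1}=\frac1\tau\int_{k\Delta+\tau}^{(k+1)\Delta}z_i\,dt,\qquad
\eta_i^{k+1}=\frac{\gamma_{k+1}}{\gamma_k}\Big(\eta_i^k+\frac14\sum_ja_{ij}(r_i^{k+1}-r_j^{k+1})\Big).
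\end{equation}
\end{subequations}

With the stored samples and one integrator included in $\xi_i$, this has the form \eqref{prot}. It is tuning-free and linear with bounded coefficients, hence regular.

\begin{theorem}\label{suff}
Let Assumptions~\ref{a1}--\ref{a3}, \eqref{R1} and \eqref{R2} hold. Let $\gamma_k\equiv\gamma$ and $0<\lambda\le\min\{1,\lambda_2\}$. Then \eqref{ctrl} satisfies \eqref{goal} with
\[
\alpha=\frac{c_0\,\rho(\gamma)}{2\Delta},\qquad\rho(\gamma)=\min\Big\{1,\ \gamma m,\ \frac{\lambda}{\gamma w}\Big\},
\]
where $c_0>0$ is absolute and $M$ depends only on $m,w,\lambda,\gamma,\Delta$ and $\mathcal M$.
\end{theorem}

\begin{proof}
In this proof $K$ is absolute and $\rho=\rho(\gamma)$. A tilde on $y$, $z$ or $r$ means that $\bar y$ is subtracted. Put $\cL=\frac14L\otimes I_q$, so that $0\le\cL\le\frac12I$. Write $\|a\|_{\cL}^2=a^\top\cL a$ and $\|a\|_*^2=a^\top\cL^+a\le4\|a\|^2/\lambda$. Let
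\[
g=\gamma\big(\nabla f(y)-\nabla f(\bar y)\big),\qquad\sigma^k=\eta^k+\gamma\nabla f(\bar y),\qquad\tilde v^k=\sigma^k+\cL\tilde r^k .
\]
The blocks of $\sigma^k$ sum to zero. Hence $\sigma^k\in\im\cL$ and $\|\sigma^k\|\le\|\sigma^k\|_*$.

In a gradient phase $\dot\chi=\hat A\chi+\hat B\hat u$. Rescale this phase to $s\in[0,1]$; all integrals below are over that interval. By \eqref{ident},
\begin{equation}\label{flow}
\tilde y'=\tilde z-\tilde y,\qquad\tilde z'=-g-\tilde v^k-(\tilde z-\tilde r^k),\qquad
\tilde r^{k+1}=\int\tilde z,\qquad\sigma^{k+1}=\sigma^k+\cL\tilde r^{k+1}.
\end{equation}
The flow starts at $(y^k,z^k)$ and ends at $(y^{k+1},z^{k+1})$.

\emph{Step 1: dissipation.} Define
\[
V=\tfrac12\|\tilde z\|^2+\gamma\big(f(y)-f(\bar y)-\nabla f(\bar y)^\top\tilde y\big),\qquad
W^k=V^k+\tfrac12\|\tilde r^k\|^2+\tfrac12\|\sigma^k\|_*^2,
\]
where $V^k$ is the value of $V$ at $(y^k,z^k)$. Along \eqref{flow},
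\begin{equation}\label{dV}
V'=-g^\top\tilde y-\tilde z^\top\tilde v^k-\tilde z^\top(\tilde z-\tilde r^k).
\end{equation}
Put $G=\int g^\top\tilde y\ge0$, $Z=\int\|z-r^{k+1}\|^2$ and $\delta=r^{k+1}-r^k$. Since $\int\|\tilde z\|^2=\|\tilde r^{k+1}\|^2+Z$, integration gives
\[
V^{k+1}-V^k+\tfrac12\|\tilde r^{k+1}\|^2-\tfrac12\|\tilde r^k\|^2=-G-Z-\tfrac12\|\delta\|^2-(\tilde r^{k+1})^\top(\sigma^k+\cL\tilde r^k).
\]
The increment of $\frac12\|\sigma^k\|_*^2$ is $(\tilde r^{k+1})^\top\sigma^k+\frac12\|\tilde r^{k+1}\|_{\cL}^2$. In the sum of these two identities, the terms with $\cL$ equal $\frac12\|\delta\|_{\cL}^2-\frac12\|\tilde r^k\|_{\cL}^2$. Therefore
\begin{equation}\label{diss}
W^{k+1}-W^k\le-\mathcal D_k,\qquad\mathcal D_k=G+Z+\tfrac14\|\delta\|^2+\tfrac12\|\tilde r^k\|_{\cL}^2 .
\end{equation}
Thus $W^k$ is nonincreasing and $\sum_k\mathcal D_k\le W^0$, whatever the value of $w$.

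\emph{Step 2: primal variables.} Let $\vartheta(s)=6s(1-s)$. Integrating $\vartheta\tilde z=\vartheta(\tilde y+\tilde y')$ by parts gives
\[
\tilde r^{k+1}=\int(\vartheta-\vartheta')\tilde y-\int\vartheta\,(z-r^{k+1}).
\]
Strong convexity gives $G\ge\rho\int\|\tilde y\|^2$, and convexity gives $V\le\frac12\|\tilde z\|^2+g^\top\tilde y$. Hence
\begin{equation}\label{primal}
\|\tilde r^{k+1}\|^2+\|\tilde r^k\|^2+\int\|\tilde z\|^2+\int V\le K\mathcal D_k/\rho .
\end{equation}
By \eqref{dV},
\begin{equation}\label{dV2}
V'\le\|\tilde z\|\big(\|\sigma^k\|_*+2\|\tilde r^k\|\big)-\|\tilde z\|^2 .
\end{equation}
Inserting this in $V^{k+1}=\int V+\int sV'$ and using Young's inequality yields
\begin{equation}\label{endV}
V^{k+1}\le\tfrac14\|\sigma^k\|_*^2+K\mathcal D_k/\rho .
\end{equation}

\emph{Step 3: dual variable.} Let $T_k=(\sigma^k)^\top\cL^+(\tilde z^k+\tilde r^k)$. Since $\rho^2\le m\lambda/w\le\lambda$, one has $|T_k|\le KW^k/\rho$. By \eqref{flow}, the increment of $\tilde z^k+\tilde r^k$ is $-\bar g-\sigma^k-\cL\tilde r^k$, where $\bar g=\int g$. Consequently
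\[
T_{k+1}-T_k\le-\|\sigma^k\|_*^2+\|\sigma^k\|_*\big(\|\bar g\|_*+\|\tilde r^k\|_{\cL}\big)+\|\tilde r^{k+1}\|\,\|\tilde z^{k+1}+\tilde r^{k+1}\| .
\]
Cocoercivity gives $\|g\|^2\le\gamma w\,g^\top\tilde y$, so $\|\bar g\|_*^2\le4G/\rho$. The middle term is therefore at most $\frac14\|\sigma^k\|_*^2+K\mathcal D_k/\rho$. The last term is at most $V^{k+1}+\frac32\|\tilde r^{k+1}\|^2$. With \eqref{primal} and \eqref{endV},
\[
T_{k+1}-T_k\le-\tfrac12\|\sigma^k\|_*^2+K\mathcal D_k/\rho .
\]
Summing gives $\sum_k\|\sigma^k\|_*^2\le KW^0/\rho$.

By \eqref{flow}, \eqref{primal} and \eqref{endV}, $W^{k+1}\le K(\|\sigma^k\|_*^2+\mathcal D_k/\rho)$. Thus $nW^n\le\sum_{k=1}^nW^k\le KW^0/\rho$. The same argument applies from any round, so $W$ shrinks by a factor $e$ every $\lceil eK/\rho\rceil$ rounds. For an absolute $c_0>0$ this gives
\begin{equation}\label{decay}
W^{k+n}\le\min\{1,e^{1-c_0\rho n}\}\,W^k .
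\end{equation}

\emph{Step 4: the physical state.} Here $M$ depends only on $m,w,\lambda,\Delta,\mathcal M$. By \eqref{dV2}, $V\le KW^k$ throughout gradient phase $k$. Also $\|\tilde y\|^2\le2V/(\gamma m)$ and $\|g\|\le w\|\tilde y\|$. For each agent, $\tilde\chi=\chi-Sy^*$ starts this phase at $S\tilde y^k+\hat B(\tilde z^k-\tilde y^k)/\tau$ and obeys
\[
\dot{\tilde\chi}=(\hat A-\hat B\hat C\hat A^2)\tilde\chi+\tau^{-2}\hat B(\tilde y-2\tilde z+\tilde r^k-\tilde v^k-g).
\]
Hence $\|\tilde\chi\|^2\le MW^k/\gamma$ in this phase. In reset phase $k$, $\tilde\chi$ is a bounded linear function of its values at the two ends, because $\hat AS=0$. Therefore
\begin{equation}\label{state}
\sup_{k\Delta\le t\le(k+1)\Delta}\|\tilde\chi(t)\|^2\le M\Big(\frac{W^{k-1}}{\gamma_{k-1}}+\frac{W^k}{\gamma_k}\Big),
\end{equation}
where for $k=0$ the first term is replaced by $\|\tilde\chi(0)\|^2$.

Strong convexity gives $\|\bar y\|\le\|\nabla f(0)\|/m$, and so $\|\nabla f(\bar y)\|\le(1+w/m)\|\nabla f(0)\|$. Thus
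\begin{equation}\label{init}
W^0+\|\tilde\chi(0)\|^2\le M\big(\|x(0)\|+\|\nabla f(0)\|\big)^2 .
\end{equation}
Now \eqref{decay}--\eqref{init} prove \eqref{goal} with $\bar x_i=P_iy^*$. \qed
\end{proof}

\begin{remark}
The PI coupling follows \citet{kia} and \citet{li2021}. The averaged anchor $r^k$ is a continuous-time counterpart of communication sliding \citep{lan}, whose outer iteration is of the type in \citet{cp}. The idea that periodic control can bypass finite zeros goes back to \citet{kpt}. In \eqref{ctrl} a single controller covers every curvature, because the unknown cost is part of the stored energy $V$.
\end{remark}

\subsection{Necessity of the Rank Conditions}

\begin{theorem}\label{nec}
Let Assumptions~\ref{a1}--\ref{a3} hold, and fix a network in which some agent violates \eqref{R1} or \eqref{R2}. Then no regular protocol is exponentially convergent on it, even if the protocol is centralized and designed for that network. If \eqref{R2} is violated, this remains true when the costs are quadratic and \eqref{goal} is required only of $\|y-\bar y\|$.
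\end{theorem}

\begin{proof}
Suppose that such a protocol exists. Take $f_i(y)=\frac12\|y-y^*\|^2$ with $y^*$ arbitrary. The vector $x_i(t+1)-x_i(t)-A_i\int_t^{t+1}x_i\,ds$ lies in $\im B_i$. Letting $t\to\infty$ gives $A_i\bar x_i\in\im B_i$, while $C_i\bar x_i=y^*$. So \eqref{eq1} is solvable and \eqref{R1} holds.

Now suppose that agent $1$ violates \eqref{R2}, and assume only the output estimate. Take $\bv,\be,\psi$ from Lemma~\ref{alg}. The plan is to study the convergence exponent as a function of a complex Hessian.

\emph{Step 1: linearization.} Consider the costs
\[
f_1(y)=\tfrac12y^\top Hy-\theta\,\bv^\top y,\qquad f_j(y)=\tfrac12\|y\|^2\quad(j\ge2),
\]
where
\[
H=H(a,b,c)=a\,\bv\bv^\top+b\,(\bv\be^\top+\be\bv^\top)+c\,(I-\bv\bv^\top).
\]
For real parameters, $H$ is positive definite if $c>0$ and $ac>b^2\|\be\|^2$. Take such parameters and $x(0)=0$. For $\theta=0$ the estimate forces $y\equiv0$. All gradient readings then vanish, so the closed loop follows the rest solution, which does not depend on $H$.

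Let $X$ be the derivative of all plant and controller states with respect to $\theta$ at $\theta=0$. Let $Y$ be that of $y_1$, and let $y_a,y_b,\psi$ now denote the corresponding derivatives. Then $X(0)=0$ and
\begin{equation}\label{var}
\dot X=\mathsf A(t)X+\mathsf B(t)g,\qquad X(k\Delta^+)=\mathsf A_kX+\mathsf B_kg,\qquad g=HY-\bv .
\end{equation}
The coefficients are real, bounded and independent of $H$. The variables $y_a,y_b,\psi$ do not jump and satisfy \eqref{chain}. Nothing else about the protocol will be used.

System \eqref{var} makes sense for all $(a,b,c)\in\CC^3$, and
\[
E_t(a,b,c)=\bv^\top\big(H+(N-1)I\big)Y(t)-1=\bv^\top g+(N-1)y_a
\]
is an entire function. Put $h=\limsup_{t\in\mathbb N}t^{-1}\log|E_t|$. For positive definite $H$ the optimum is $y^*=\theta(H+(N-1)I)^{-1}\bv$. Dividing the output estimate by $|\theta|$ and letting $\theta\to0$ shows that $E_t$ decays exponentially. On the other hand, $E_t(1-N,0,1)=-1$ for all $t$. Hence
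\begin{equation}\label{signs}
h(a,b,c)<0\ \text{ for real parameters with }c>0,\ ac>b^2\|\be\|^2,\qquad h(1-N,0,1)=0 .
\end{equation}

\emph{Step 2: a general growth bound.} Let $R=1+|a|^{1/2}+|b|+|c|$ and $\Theta=1+\|X\|+R|y_a|$. With $K$ independent of $a,b,c,t$, one has $\|g\|\le KR\Theta$ and $|\dot y_a|\le K\|X\|$. So $\dot\Theta\le KR\Theta$ almost everywhere, and a jump multiplies $\Theta$ by at most $KR$. Since $|E_t|\le KR\Theta$,
\begin{equation}\label{growth}
t^{-1}\log|E_t|\le K\big(1+|a|^{1/2}+|b|+|c|\big),\qquad t\ge1 .
\end{equation}
It follows that $\mathcal P(\CC^3)$ contains both $h$ and
\begin{equation}\label{hinf}
h_\infty(a,b,c):=\limsup_{R\in\mathbb N}\frac{h(R^2a,Rb,c)}{R}\le K\big(|a|^{1/2}+|b|\big).
\end{equation}

\emph{Step 3: a finer growth bound.} We claim that
\begin{equation}\label{fine}
h_\infty(a,b,c)\le K|\Re b|+2|a/b|\qquad\text{if }ab\ne0 .
\end{equation}
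Fix such $a,b,c$ and consider \eqref{var} with $H=H(R^2a,Rb,c)$ and $R\ge1$. The constants in $O(\cdot)$ may depend on $a,b,c$, but not on $R$ or $t$. Put
\[
p_0=R^2a\,y_a,\qquad p=p_0+Rb\,y_b,\qquad\Theta=R+|p|+|p_0|+R^{2/3}\|X\|+R^{4/3}|\psi| .
\]
Then
\[
g=p\,\bv+Rb\,y_a\be+c(I-\bv\bv^\top)Y-\bv=p\,\bv+O(R^{-2/3}\Theta).
\]
So $\dot X=p\,\mathsf B(t)\bv+O(R^{-2/3}\Theta)$. In particular $\dot y_b=\kappa(t)p+O(R^{-2/3}\Theta)$, where $\kappa$ is real and $|\kappa|\le K$. With \eqref{chain} this gives
\begin{align*}
R^{2/3}\|\dot X\|+R^{4/3}|\dot\psi|&=O(R^{2/3}\Theta),\\
\dot p_0&=R\,(a/b)(p-p_0)+O(R^{2/3}\Theta),\\
\dot p&=\dot p_0+Rb\,\kappa(t)\,p+O(R^{1/3}\Theta).
\end{align*}
Only the real part of $b\kappa(t)$ contributes to the derivative of $|p|$. Therefore, almost everywhere,
\[
\dot\Theta\le\big(KR|\Re b|+2R|a/b|+O(R^{2/3})\big)\Theta .
\]
A jump leaves $p,p_0,\psi$ unchanged and multiplies $\Theta$ by $O(R^{2/3})$. The jumps thus add only $O(1+\log R)$ to the exponent. Since $|E_t|=O(\Theta)$, \eqref{fine} follows.

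\emph{Step 4: removing the positivity constraint.} Fix real $a>0$ and real $b$, and choose $\bar c>\max\{1,b^2\|\be\|^2/a\}$. The function $\zeta\mapsto h_\infty(a,b,\bar c+\zeta^2)$ is bounded above by \eqref{hinf}, and nonpositive on $\R$ by \eqref{signs}. Lemma~\ref{pl}(a), with $h_0=\beta=0$ and $\zeta=\ii\sqrt{\bar c-1}$, gives
\begin{equation}\label{real}
h_\infty(a,b,1)\le0\qquad\text{for all }a>0,\ b\in\R .
\end{equation}

\emph{Step 5: the growth in $a$ is $o(|a|^{1/2})$.} For $\epsilon>0$ define
\[
\Psi(\zeta_1,\zeta_2)=h_\infty\big(\epsilon^2(\zeta_1+\zeta_2)^2,\ \zeta_1-\zeta_2,\ 1\big).
\]
This function has at most linear growth by \eqref{hinf}. By \eqref{real}, it is nonpositive at real points with $\zeta_1+\zeta_2\ne0$. If either variable is fixed in $\CC$ and the other equals $\pm\ii s$, then \eqref{fine} gives $\Psi\le2\epsilon^2s+O(1)$ as $s\to\infty$.

Apply Lemma~\ref{pl}(a) first in $\zeta_1$ with $\zeta_2$ real, and then in $\zeta_2$. For nonreal $\zeta_1,\zeta_2$ this yields
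\[
\Psi(\zeta_1,\zeta_2)\le2\epsilon^2\big(|\Im\zeta_1|+|\Im\zeta_2|\big).
\]
At $\zeta_1=\zeta_2=\zeta/(2\epsilon)$ it reads $h_\infty(\zeta^2,0,1)\le2\epsilon|\Im\zeta|$. Letting $\epsilon\to0$ gives $h_\infty(\zeta^2,0,1)\le0$ for all $\zeta\notin\R$.

By this, \eqref{signs} and \eqref{growth}, Lemma~\ref{pl}(b) applies to $\zeta\mapsto h(\zeta^2,0,1)$ with $s_0=\sqrt{N-1}$. Hence $h(a,0,1)=0$ for almost every $a>0$. This contradicts \eqref{signs}. \qed
\end{proof}

\begin{remark}
Steps 4 and 5 use only $h\le0$ on positive definite Hessians, until the last sentence. So if \eqref{R2} fails, a linear regular protocol that converges exponentially for $H(a,0,1)$ on some interval of $a>0$ has exponentially unbounded outputs for another strongly convex quadratic cost. For scalar agents the mechanism is that of Wiman's theorem: an entire function of order less than $1/2$ that is bounded on a ray is constant. Step 5 is modeled on the Plancherel--P\'olya estimate for functions of exponential type.
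\end{remark}

\begin{remark}
Communication may be sampled, but gradients may not. If the gradient readings enter the closed loop only at the instants $k\Delta$, then $\mathsf B(t)\equiv0$ in \eqref{var}, and $h(a,0,1)\le K\log(2+|a|)$ for any unit vector $\bv$. Lemma~\ref{pl}(b) then excludes exponential convergence of regular protocols for all agents, including single integrators.
\end{remark}

\subsection{Attainable Convergence Rates}

Call a protocol \emph{time-invariant} if it has no jumps, its maps do not depend on $t$, and its rest solution is constant.

\begin{theorem}\label{rates}
Let Assumptions~\ref{a1}--\ref{a3}, \eqref{R1} and \eqref{R2} hold, and let $\varphi:(0,1]\to(0,\infty)$ be nondecreasing. A regular tuning-free protocol with profile $\varphi$ exists if and only if
\begin{equation}\label{logint}
\int_0^1\frac{\varphi(\lambda)}{\lambda^{3/2}}\,d\lambda<\infty .
\end{equation}
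In that case \eqref{ctrl} has profile $\varphi$ for a suitable sequence $\gamma_k$. If a regular tuning-free protocol with profile $\varphi$ is time-invariant, then $\varphi(\lambda)=O(\lambda)$ as $\lambda\to0$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $p_0,p_1,\ldots>0$ sum to one, and divide the rounds into sweeps $n=0,1,\dots$. Sweep $n$ uses the gain $2^{-j}$ for $\lceil2^np_j\rceil$ rounds, for $j=0,\dots,n$ in turn. It then uses $2^{-j}$ for one round each, for $j=n-1,\dots,1$. The sweep has at most $3\cdot2^n$ rounds. The gain doubles $n$ times in it, counting the passage to the next sweep.

Define $\sigma^k$ and $W^k$ as in the proof of Theorem~\ref{suff}, using $\gamma_k$. A change of gain multiplies both $\sigma$ and the cost term of $V$ by $\gamma_{k+1}/\gamma_k$. Thus halving does not increase $W$, and doubling multiplies it by at most $4$. Between changes \eqref{decay} applies, and \eqref{state} and \eqref{init} remain valid.

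Fix $j$ and let $\beta=c_0p_j\rho(2^{-j})$. If round $k$ lies in sweep $n$, then $k<6\cdot2^n$ and $W^k/\gamma_k\le2^{n(n+2)}W^0$. If $n>j$, sweep $n-1$ contributes the further factor $\exp(1-\beta2^{n-1})$. Hence
\[
W^k/\gamma_k\le M(j,\beta)\,e^{-\beta2^{n-2}}W^0\le M(j,\beta)\,e^{-\beta k/24}W^0 .
\]
So, for every $j$, estimate \eqref{goal} holds with
\begin{equation}\label{sched}
\alpha=\frac{c_0\,p_j\,\rho(2^{-j})}{48\Delta}.
\end{equation}

For $j\ge1$, the part of the integral \eqref{logint} over $[4^{-j},4^{1-j}]$ is at least $2^j\varphi(4^{-j})$. Thus $p_j$ can be taken proportional to $2^j\varphi(4^{-j})$. If $4^{-j-1}<\lambda\le4^{-j}$, then $\rho(2^{-j})\ge2^{-j}\min\{1,m,1/(4w)\}$. Now \eqref{sched} gives $\alpha\ge c_1(m,w)\varphi(\lambda)$.

\emph{Necessity.} Place copies of one model on a connected $3$-regular graph with weights $1/3$. All agents then use the same maps. By uniqueness of solutions, the rest solution is the same at every agent and on every such graph.

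Let $\nu$ be a unit eigenvector of $L$ with eigenvalue $\lambda$, and fix a unit vector $\bv\in\R^q$. Take $x(0)=0$ and $f_i(y)=\frac12\|y\|^2-\theta\nu_i\bv^\top y$, and differentiate at $\theta=0$ as before. The three neighbors enter symmetrically, and $\sum_ja_{ij}\nu_j=(1-\lambda)\nu_i$. Hence the variation of the state of agent $i$ is $\nu_iX(t,\lambda)$, where
\begin{equation}\label{mode}
\dot X=\big(\mathsf A^0(t)+\lambda\mathsf A^1(t)\big)X+\mathsf b^0(t)+\lambda\mathsf b^1(t),\qquad X(0)=0,
\end{equation}
with jumps of the same affine form. The coefficients are bounded and do not depend on the graph.

Let $Y(t,\lambda)$ be the corresponding output and $E_t(\lambda)=\bv^\top Y(t,\lambda)$. Then $E_t$ is entire, and $t^{-1}\log|E_t|\le K(1+|\lambda|)$ for $t\ge1$. So $h=\limsup_{t\in\mathbb N}t^{-1}\log|E_t|$ belongs to $\mathcal P(\CC)$.

For the eigenvalue $0$, the vector $\nu$ is constant and $y^*=\theta\nu_i\bv$. Thus $E_t(0)\to1$ and $h(0)=0$. For the eigenvalue $\lambda_2$ one has $y^*=0$. Thus, with $c_1=c_1(1,1)$,
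\[
|E_t(\lambda_2)|\le M(\lambda)e^{-c_1\varphi(\lambda)t}\qquad\text{whenever }\lambda_2\ge\lambda .
\]
For $\lambda\in(0,\Lambda)$, Lemma~\ref{cubic} provides graphs with $\lambda_2\downarrow\lambda$. By continuity the same bound holds for $E_t(\lambda)$, so $h(\lambda)\le-c_1\varphi(\lambda)$ on $(0,\Lambda)$.

Let $R=\sqrt{\Lambda/2}$ and $0<\delta\le R^2/4$. Apply \eqref{poisson} to $h(\delta+\zeta^2)$ on $D_R$ at $\zeta=\ii\sqrt\delta$, where its value is $0$. By (H1) and (H2),
\[
\frac{c_1}{\pi}\int_{-R}^R\varphi(\delta+x^2)\frac{\sqrt\delta}{\delta+x^2}\,dx\le K\sqrt\delta ,
\]
with $K$ independent of $\delta$. Divide by $\sqrt\delta$, use $\varphi(\delta+x^2)\ge\varphi(x^2)$, and let $\delta\to0$. This gives $\int_0^R\varphi(x^2)x^{-2}dx<\infty$, which is equivalent to \eqref{logint}.

\emph{Time-invariant protocols.} The coefficients in \eqref{mode} are now constant. The Laplace transform of $t\mapsto E_t(\lambda)$ is a quotient $n(s,\lambda)/d(s,\lambda)$ of coprime polynomials. Since $d$ divides $s\det(sI-\mathsf A^0-\lambda\mathsf A^1)$, it can be taken monic in $s$. Since $E_t(0)\to1$, one has $d(0,0)=0$.

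For all but finitely many $\lambda$, every root of $d(\cdot,\lambda)$ is a pole of the transform. For small $\lambda>0$, every root therefore has real part at most $-c_1\varphi(\lambda)$. The sum of the roots near $s=0$ is analytic in $\lambda$ and vanishes at $\lambda=0$, so it is $O(\lambda)$. Hence $\varphi(\lambda)=O(\lambda)$. \qed
\end{proof}

\begin{remark}
One schedule also adapts to the costs. Take $p_j$ proportional to $(j+1)^{-2}$, let $\lambda_2\le\min\{1,mw\}$, and use $j=\lfloor\log_2\sqrt{mw/\lambda_2}\rfloor$ in \eqref{sched}. The rate is then at least an absolute multiple of
\[
\frac{\sqrt{\lambda_2\,m/w}}{\Delta\,\log^2(2+mw/\lambda_2)} .
\]
Up to the logarithm, this is the rate per communication round of the tuned optimal method of \citet{scaman}. Searching a dyadic grid at logarithmic cost is familiar from restart schemes \citep{roulet}. Potential theory is a standard tool for matrix iterations \citep{driscoll}, and \eqref{logint} is a form of the logarithmic integral \citep{koosis}.
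\end{remark}

\section{Examples}\label{exa}

\begin{example}\label{ex1}
Agents $5$ and $6$ in the first example of \citet{li2021} have
\[
A=\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix},\quad
B=\begin{bmatrix}1&0\\0&1\\2&0\end{bmatrix},\quad
C=\begin{bmatrix}1&-1&2\\1&2&2\end{bmatrix},\quad
K_\alpha=\begin{bmatrix}0.6&0.2&0.4\\0&1&1\end{bmatrix}.
\]
Their control law is $-K_\alpha x$ plus terms driven by the outputs. For $x_0=(2,0,-1)^\top$ one finds $Cx_0=0$ and $(A-BK_\alpha)x_0=0.6\,x_0$. Adding $e^{0.6t}x_0$ to the state of such an agent therefore gives another closed-loop solution with the same outputs. So the outputs can converge while the state diverges.

Here $CB$ is invertible and $0.6$ is the only invariant zero, so \eqref{R1} and \eqref{R2} hold. For any costs satisfying Assumption~\ref{a2}, protocol \eqref{ctrl} with $\gamma_k\equiv1$ makes both the outputs and the states converge.
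\end{example}

\begin{example}\label{ex2}
Minimal realizations of $1/s^2$ and of the non-minimum-phase function $(1-s)/s^3$ have $CB=0$, but satisfy \eqref{R1} and \eqref{R2}. They can be mixed freely with the agents of Example~\ref{ex1}. One triple integrator $1/s^3$ makes the problem unsolvable by regular protocols, although it has no finite zeros.

For several outputs, \eqref{R2} cannot be tested one direction at a time. Consider
\[
\dot x_1=x_2+x_3,\qquad\dot x_2=u_1,\qquad\dot x_3=x_4,\qquad\dot x_4=u_2,\qquad y=(x_1,x_2)^\top .
\]
This agent is controllable and satisfies \eqref{R1}. Every nonzero linear combination of its outputs has relative degree at most two. Nevertheless, the matrix in \eqref{R2} has rank $2$ instead of $3$, and \eqref{chain} holds with $\bv=(1,0)^\top$, $\be=(0,1)^\top$ and $\psi=x_3$. By Theorem~\ref{nec}, no regular protocol works, including any that alternates between output directions.
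\end{example}

\section{Results}\label{res}

Within differentiable controllers with bounded gains, this paper has characterized tuning-free exponential optimal output consensus for controllable linear agents. It is possible exactly under \eqref{R1} and \eqref{R2}, regardless of right half-plane zeros and of the communication period. The attainable rate profiles are exactly those satisfying \eqref{logint}.

The construction uses exact local models, state measurements and a common clock. The impossibility results do not cover nondifferentiable logic such as backtracking or state-dependent triggers, and the rate bound assumes agents without identifiers. Robustness to model errors and unsynchronized clocks remain to be studied.

\end{document}
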